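# On the inverse Parisi problem for multi-species spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional that describes the free energy of a multi-species spin glass in [8] is affine in the species proportions. We ask which overlap distributions can be produced by the choice of species alone, the interaction and the temperature being fixed. For the Sherrington–Kirkpatrick interaction, we show that every compactly supported probability measure on $[0,\infty)$ occurs, singular measures included, and that two-valued spins suffice. For a general, possibly non-convex, interaction between several layers, the same holds for every compactly supported measure carried by a $C^1$ curve that starts at the origin and has positive derivative in each coordinate. In these results, the number of spins taking each value is fixed in each species, and the overlap is computed under a vanishing generic perturbation. A measure supported on $k+1\ge2$ points is obtained with $k$ species per layer. In general we use countably many species, with unbounded spin values and abundances but finite total second moment. For strictly convex interactions, the same measures are also Parisi measures for independent spins.

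## 1. Introduction

In the models of [8], each species has its own single-spin distribution $\mu_s$, and the proportions $\lambda_s$ are arbitrary real numbers. The order parameter is a path $P$ satisfying a critical-point relation. Suppose that the species are grouped into layers and that the interaction $\xi$ only sees the total overlap of each layer. The relation then reads

$$P_\ell=\sum_{s\text{ in layer }\ell}\lambda_s\,\partial_q\psi_{\mu_s}\big(t\,\partial_\ell\xi(P)\big). \tag{1.1}$$

This is a difficult equation for $P$, but it is a linear equation for $(\lambda_s)$. In [8], the dependence on the proportions is an obstacle to be removed by approximation. We use it instead to pose an inverse problem.

*Fix the interaction and the temperature. Which overlap distributions can be obtained by choosing the species and their proportions?*

One might expect few of them. For Ising spins without external field, the Parisi measure is smooth on every open interval in its support [2], and for the Sherrington–Kirkpatrick (SK) interaction this support is always an interval [16]. Moreover, the $\lambda_s$ have to be positive, and a solution of (1.1) need not be the one selected by the Gibbs measure. We show that, with one layer, there is nevertheless no restriction at all. With several layers, it suffices that their overlaps increase together along a regular curve.

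### 1.1. Setting

**1.1.1. Layers and interaction.** Let $\mathscr L$ be a finite set of layers. We call $\xi:\mathbb R^{\mathscr L}\to\mathbb R$ *admissible* if it depends on every coordinate and is an everywhere absolutely convergent power series with nonnegative coefficients and no term of degree less than two. The SK interaction is $\xi(x)=x^2$. The bipartite interaction $\xi(x_1,x_2)=x_1x_2$ is the basic non-convex example. Throughout, $t>0$ is fixed and $\mathbb R_+=[0,\infty)$.

**1.1.2. Species and compositions.** A *composition* is a family indexed by $\mathscr S=\{1,\dots,n\}$ or $\mathscr S=\mathbb N$. Each species $s\in\mathscr S$ has a layer $\ell_s$, an abundance $\lambda_s>0$, and a two-point law

$$\nu_s=(1-\rho_s)\delta_{b_s}+\rho_s\delta_{b_s+a_s},\qquad a_s>0,\quad b_s\in\mathbb R,\quad \rho_s\in(0,\tfrac12].$$

We require that

$$\sum_s e_s<\infty,\qquad\text{where } e_s=\lambda_s\int x^2\,d\nu_s(x).$$

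We do not require the abundances to be summable.

**1.1.3. Hamiltonian and free energy.** At size $N$, each species $s\le N$ has $N_s=\lfloor\lambda_sN\rfloor$ sites. Let $\Sigma_N$ be the set of configurations in which, for each such $s$, exactly $\lfloor\rho_sN_s\rfloor$ of these sites carry the value $b_s+a_s$ and the others carry $b_s$. The overlap $R_N=(R_{N,\ell})_{\ell\in\mathscr L}$ is given by

$$R_{N,\ell}(\sigma,\sigma')=\frac1N\sum_{i\text{ in layer }\ell}\sigma_i\sigma_i'.$$

Species $s$ contributes at most $2e_s$ to it in absolute value. Let $H_N$ be a centered Gaussian process with covariance $N\xi(R_N(\sigma,\sigma'))$. With $\mathsf P_N$ the uniform probability measure on $\Sigma_N$, we set

$$\bar F_N=-\frac1N\,\mathbb E\log\int\exp\Big(\sqrt{2t}\,H_N(\sigma)-tN\xi\big(R_N(\sigma,\sigma)\big)\Big)\,d\mathsf P_N(\sigma). \tag{1.2}$$

The self-overlap is constant on $\Sigma_N$, so the Gibbs measure $\langle\cdot\rangle$ is simply proportional to $e^{\sqrt{2t}H_N}$. The law of the overlap is always taken under $\mathbb E\langle\cdot\rangle$.

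**1.1.4. Paths and single-spin functionals.** Let $\mathcal Q$ be the set of bounded, right-continuous, nondecreasing paths $q:[0,1)\to\mathbb R_+$, and let $U$ be uniform on $[0,1)$. Given $q\in\mathcal Q$, let $m$ be the distribution function of $q(U)$. For a finite measure $\mu$ with finite support in $\mathbb R$, let $\Phi$ solve the Parisi equation

$$\Phi_u+\Phi_{xx}+m(u)\Phi_x^2=0,\qquad \Phi(u,x)=\log\int e^{x\sigma-u\sigma^2}d\mu(\sigma)\quad\text{for }u\ge\sup q. \tag{1.3}$$

The initial condition of [8] is $\psi_\mu(q)=-\Phi(0,0)$; see [9, Lemma 3.1]. For a probability measure $\nu$, we set, as in [5],

$$\varphi_\nu(q)=\sup_g\Big\{\psi_{e^g\nu}(q)+\int g\,d\nu\Big\},$$

where $g$ ranges over real functions on the support of $\nu$.

For $p\in\mathcal Q^{\mathscr S}$ with $\sum_s\sup p_s<\infty$, we write $P_\ell=\sum_{s:\ell_s=\ell}p_s$ for its layer sums. The Hopf functional is

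$$\mathcal H(p)=t\int_0^1\xi(P)-\sum_s\Lambda_s(p_s),\qquad \Lambda_s(p_s)=\sup_{q\in\mathcal Q}\big\{\langle p_s,q\rangle_{L^2}-\lambda_s\varphi_{\nu_s}(q)\big\}.$$

Given measures $(\mu_s)$, and writing $\theta(x)=x\cdot\nabla\xi(x)-\xi(x)$, the Parisi functional is

$$\mathscr P(P)=\sum_s\lambda_s\psi_{\mu_s}\big(t\,\partial_{\ell_s}\xi(P)\big)-t\int_0^1\theta(P),\qquad P\in\mathcal Q^{\mathscr L}.$$

**1.1.5. Two known formulas.** We use the following results, in which $\mathscr S$ is finite and meets every layer.

- **(H)** [5, Theorems 1.1 and 2.4]. Each $\varphi_\nu$ is convex on $\mathcal Q$, and $\bar F_N$ converges to $\sup\mathcal H$.
- **(P)** [8, Proposition 6.1]. Suppose that $\xi$ is convex on $\mathbb R_+^{\mathscr L}$, and replace $\mathsf P_N$ in (1.2) by $\bigotimes_s\mu_s^{\otimes N_s}$. We call this the *model with independent spins*. Its free energy converges to $\sup\mathscr P$.

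Both references assume $\sum_s\lambda_s=1$ and spins in $[-1,1]$. A finite composition takes this form after dividing the spins by a constant $A$ and replacing $\xi(x)$ by $L^{-1}\xi(LA^2x)$, where $L=\sum_s\lambda_s$. For homogeneous $\xi$, this only changes the temperature and the unit of overlap.

### 1.2. Main results

A *regular curve* is a $C^1$ map $c:\mathbb R_+\to\mathbb R_+^{\mathscr L}$ with $c(0)=0$ whose coordinates are unbounded and satisfy $c_\ell'>0$. With one layer, every measure on $\mathbb R_+$ is carried by a regular curve. We use the generic interaction

$$\xi_\circ(x)=\exp\Big(\sum_\ell x_\ell\Big)-1-\sum_\ell x_\ell .$$

**Theorem 1.1** (Prescribed overlap distribution). *Let $\xi$ be admissible, not necessarily convex, and let $t>0$. Let $\zeta$ be a compactly supported probability measure carried by a regular curve. There is a finite or countable composition for which the following holds.*

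1. *$\bar F_N$ converges to $\max\mathcal H$, and for every maximizer $p$, the law of $P(U)$ is $\zeta$.*
2. *For every $\varepsilon>0$, the overlap in the model with interaction $\xi+\varepsilon\xi_\circ$ converges in law as $N\to\infty$, and its limit law tends to $\zeta$ as $\varepsilon\to0$. If $\xi$ contains every monomial of degree at least two, then the overlap converges in law to $\zeta$ without perturbation.*
3. *If the support of $\zeta$ consists of $k+1\ge2$ points, then the composition has $k$ species in each layer.*

For instance, the SK interaction can be given the Cantor measure, or a purely atomic measure whose atoms are dense in $[0,1]$. The bipartite interaction can be given any such measure on the diagonal. For finitely supported $\zeta$, the hypothesis says that all layers break replica symmetry at the same levels, and that the smallest atom is either the origin or has positive coordinates. The first of these conditions is necessary when the layers are suitably coupled [12].

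The conservation laws defining $\Sigma_N$ can be dropped in the convex case. The next result does not rely on (H).

**Theorem 1.2** (Prescribed Parisi measure for independent spins). *In the setting of Theorem 1.1, suppose that $\xi$ is strictly convex on $\mathbb R_+^{\mathscr L}$, which is automatic with one layer. For the same composition, there are measures $\mu_s$ supported on $\{b_s,b_s+a_s\}$ such that $\mathscr P$ has a unique maximizer $P$, and the law of $P(U)$ is $\zeta$.*

*If $\mathscr S$ is finite, then $\max\mathscr P$ is the limit free energy of the model with independent spins. If $\mathscr S=\mathbb N$, then the series defining $\mathscr P$ converges in $[-\infty,\infty)$, and $\max\mathscr P$ is the limit as $n\to\infty$ of the limit free energy of the first $n$ species.*

Infinitely many species are needed for some $\zeta$ in Theorem 1.2; see Remark 5.3. We do not know whether a singular continuous measure can be obtained with bounded spins.

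### 1.3. Related works

The critical-point description was obtained in [11] for vector spins and in [8] for several species. The limit free energy of non-convex models was then identified for centered Ising spins in [10], for Ising spins with external fields in [6], and in general in [5].

Earlier results on the range of possible order parameters vary the interaction. Two-step replica symmetry breaking was found for spherical models in [4], and Aronow and Lopatto [1] obtained replica symmetry breaking of arbitrary finite depth in mixed $p$-spin models. In the continuous random energy model, the overlap law can be tuned through the covariance function [7]. For the Ising SK model, the structure of the Parisi measure is determined in [16, 17]. Here the interaction is given, and the entire measure is prescribed. To our knowledge, no two-body model with a singular continuous Parisi measure was known.

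Several ingredients are borrowed. The stochastic control argument in Lemma 2.2 comes from [3, 14, 18], and the change of measure in Lemma 2.1 appears in [2]. Condition (4.1) is the usual first-order condition for Parisi measures [15]. The link between overlap moments and derivatives of the free energy is as in [19]. Lemma 5.2 is the classical optimality of monotone couplings for supermodular costs. That dilute binary spins freeze like a random energy model is known in physics [13]. The new steps are a sharp-order estimate of this freezing under an arbitrary order parameter (Proposition 3.1) and the exact solution of (1.1) with positive abundances (Proposition 4.1).

### 1.4. Outline of the paper

In Section 2, we associate with each species a response function, which is its contribution to (1.1). In Section 3, we show that a dilute species with large spin values has a response close to a step, which can be placed at almost any level beyond the bottom of the support. In Section 4, we superpose such steps. In Section 5, we show that the resulting critical point is the one selected by the model, and we prove Theorems 1.1 and 1.2.

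## 2. Response of a species and two inequalities

Fix $q\in\mathcal Q$, let $m$ be the distribution function of $q(U)$, and set $M(u)=\int_0^um$. Let $T\ge\sup q$. The derivatives of $\Phi$ in $x$ are bounded and continuous, and they depend continuously on $m$ for the $L^1$ distance [9, Lemma 3.1]. Itô's formula applies to $\Phi$ and to these derivatives [14].

Let $B$ be a Brownian motion and let

$$dX_u=2m(u)\Phi_x(u,X_u)\,du+\sqrt2\,dB_u,\qquad X_0=0.$$

The process $\alpha_u=\Phi_x(u,X_u)$ is a bounded martingale. We call $\Gamma_{\mu,q}(u)=\mathbb E\alpha_u^2$ the *response* of $\mu$.

### 2.1. Two-valued spins

Let $\mu$ be proportional to $\delta_b+z\delta_{b+a}$ with $a,z>0$. Let $V$ solve

$$V_u+a^2\big(V_{yy}+mV_y^2-mV_y\big)=0,\qquad V(u,y)=\log(1+e^y)\quad\text{for }u\ge T. \tag{2.1}$$

Write $\bar M=M+\int_0^\infty(1-m)$. Substitution in (1.3) shows that, up to an additive constant,

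$$\Phi(u,x)=bx-b^2\bar M(u)+V\big(u,\;ax-(2ab+a^2)\bar M(u)+\log z\big).$$

Let $Y_u$ be the second argument of $V$ evaluated at $x=X_u$, and set $\pi_u=V_y(u,Y_u)$. Then

$$dY_u=a^2m(u)(2\pi_u-1)\,du+\sqrt2\,a\,dB_u,\qquad d\pi_u=\sqrt2\,a\,V_{yy}(u,Y_u)\,dB_u,\qquad \alpha_u=b+a\pi_u.$$

The parameters $a$, $b$ and $Y_0$ can be prescribed independently, by choosing $z$. The law of $\pi$ does not depend on $b$.

**Lemma 2.1** (Basic estimates). *The following holds.*

1. *We have $V(u,y)=y+V(u,-y)$, $\;0<V_y<1$, and $0<V_{yy}\le V_y(1-V_y)$.*
2. *For $\kappa\in(0,1]$ and $D_\kappa(u)=a^2\int_u^\infty(\kappa-m)_+$, we have*
$$y_+\le V(u,y)\le\kappa^{-1}\log\big(1+e^{\kappa(y+D_\kappa(u))}\big).$$
3. *Let $Z_u=Y_0+\sqrt2\,aB_u-a^2M(u)$. For measurable $F\ge0$,*
$$\mathbb EF(Y_u)=\mathbb E\Big[F(Z_u)\exp\Big(m(u)V(u,Z_u)-\int_{[0,u]}V(r,Z_r)\,dm(r)\Big)\Big].$$

*Proof.* The function $y+V(u,-y)$ also solves (2.1), which gives the symmetry. Start $Y$ from $y$ at time $u\le T$. Since $\pi$ is a martingale and $\pi_T\in(0,1)$, we have $0<V_y<1$. Itô's formula gives

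$$V_{yy}(u,y)=\mathbb E\Big[\pi_T(1-\pi_T)+2a^2\int_u^TmV_{yy}^2\Big],\qquad \pi_u(1-\pi_u)=\mathbb E\Big[\pi_T(1-\pi_T)+2a^2\int_u^TV_{yy}^2\Big].$$

As $0\le m\le1$, part (1) follows. For $u\ge T$ it is explicit.

Let $W$ be the upper bound in part (2). Inserting $W$ in the left side of (2.1) gives

$$a^2\big[-(\kappa-m)_+W_y+(\kappa-m)W_y(1-W_y)\big]\le0,$$

and $W\ge V$ at time $T$. Similarly, $\log(1+e^y)$ is a subsolution. The difference between $V$ and either function satisfies a linear differential inequality with bounded drift, so part (2) follows from Itô's formula.

Finally, $dV(u,Z_u)=\sqrt2\,aV_y\,dB_u-a^2mV_y^2\,du$. The Girsanov density of $Y$ with respect to $Z$ is therefore $\exp\int_0^um(r)\,dV(r,Z_r)$. An integration by parts gives part (3). ∎

Set $\rho=\pi_0$ and

$$K(u)=\frac{2a^2}{\rho(1-\rho)}\,\mathbb E\,V_{yy}(u,Y_u)^2 .$$

This function is positive and continuous, and $\operatorname{Var}\pi_u=\rho(1-\rho)\int_0^uK$. For $u\ge T$ we have $V_{yy}=\pi(1-\pi)$. Since $K$ is integrable, the limit $\pi_\infty$ must lie in $\{0,1\}$. Hence $K$ is a probability density, and

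$$\Gamma_{\mu,q}(u)=(b+a\rho)^2+a^2\rho(1-\rho)\int_0^uK. \tag{2.2}$$

We say that $\nu=(1-\rho)\delta_b+\rho\delta_{b+a}$ is the law *matched* with $(\mu,q)$. It has mean $\alpha_0$ and second moment $\Gamma_{\mu,q}(\infty)$. Multiplying $\mu$ by a constant affects neither $\nu$ nor the response. We call $\mu$ *normalized* if $\int\log\frac{d\mu}{d\nu}\,d\nu=0$.

### 2.2. Tangent inequalities

**Lemma 2.2** (Tangent inequalities). *Let $\mu$ be a normalized two-point measure with matched law $\nu$, and let $G(u)=\int_0^u\Gamma_{\mu,q}$. Then $\psi_\mu\le\varphi_\nu$, with equality at $q$. For every $\tilde q\in\mathcal Q\setminus\{q\}$,*

$$\varphi_\nu(\tilde q)<\varphi_\nu(q)+\int_0^1\big(G(\tilde q)-G(q)\big), \tag{2.3}$$

$$\varphi_\nu(\tilde q)\ge\varphi_\nu(q)+\langle\Gamma_{\mu,q}\circ q,\ \tilde q-q\rangle_{L^2}. \tag{2.4}$$

*Moreover, every two-point law $\nu$ and every $\tilde q\in\mathcal Q$ satisfy*

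$$0\le\varphi_\nu(\tilde q)\le\int x^2d\nu\int_0^1\tilde q. \tag{2.5}$$

Only (2.4) uses (H).

*Proof.* Let $\tilde m$ and $\tilde\Phi$ correspond to $(\mu,\tilde q)$, and take $T\ge\sup q\vee\sup\tilde q$. Write $\phi=\Phi(T,\cdot)=\tilde\Phi(T,\cdot)$ and $\Gamma=\Gamma_{\mu,q}$. For $\eta\in\mathbb R$, let

$$\tilde X_u=\eta+2\int_0^u\tilde m\alpha+\sqrt2B_u.$$

Since $2\alpha\tilde\Phi_x-\tilde\Phi_x^2\le\alpha^2$, Itô's formula gives

$$\tilde\Phi(0,\eta)\ge\mathbb E\phi(\tilde X_T)-\int_0^T\tilde m\Gamma,\qquad \Phi(0,0)=\mathbb E\phi(X_T)-\int_0^Tm\Gamma.$$

By convexity, $\phi(\tilde X_T)\ge\phi(X_T)+\alpha_T(\tilde X_T-X_T)$. Using that $\alpha$ is a martingale, we get

$$\tilde\Phi(0,\eta)-\eta\alpha_0\ge\Phi(0,0)+\int_0^T(\tilde m-m)\Gamma=\Phi(0,0)-\int_0^1\big(G(\tilde q)-G(q)\big). \tag{2.6}$$

As $\phi$ is strictly convex, equality forces $\tilde X_T=X_T$ almost surely. The variance of $\tilde X_T-X_T$ is

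$$4\int_0^T\Big(\int_u^T(\tilde m-m)\Big)^2\Gamma'(u)\,du,$$

and $\Gamma'>0$. So (2.6) is strict when $\tilde q\ne q$.

Every function on two points is affine, and $\mu$ is normalized. Hence

$$\varphi_\nu(\tilde q)=\sup_\eta\{\eta\alpha_0-\tilde\Phi(0,\eta)\}.$$

The supremum is attained because $\alpha_0\in(b,b+a)$. Taking $\eta=0$ gives $\psi_\mu\le\varphi_\nu$. Then (2.6) gives both the equality at $q$ and (2.3).

Next, let $q_\varepsilon=q+\varepsilon(\tilde q-q)$. We use the convexity of $\varphi_\nu$, and then (2.6) with $\eta=0$ and base point $q_\varepsilon$, to get

$$\varphi_\nu(\tilde q)-\varphi_\nu(q)\ge\frac{\psi_\mu(q_\varepsilon)-\psi_\mu(q)}{\varepsilon}\ge\frac1\varepsilon\int_0^1\int_{q(r)}^{q_\varepsilon(r)}\Gamma_{\mu,q_\varepsilon}(u)\,du\,dr.$$

By the continuity of $\Phi_x$ in $m$ and Gronwall's lemma, $\Gamma_{\mu,q_\varepsilon}\to\Gamma$ locally uniformly as $\varepsilon\to0$. This proves (2.4).

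Lastly, a two-point law $\nu$ is matched with $(\nu,0)$, and $\varphi_\nu(0)=0$. So (2.3) at $q=0$ gives the upper bound in (2.5). The function $\log\int e^{x\sigma-u\sigma^2}d\nu(\sigma)$ is a supersolution of (1.3), so $\varphi_\nu\ge\psi_\nu\ge0$. ∎

## 3. Localization of the response

We keep $q$ fixed. For $n\ge1$, define the Borel set

$$E_n=\big\{v\in[1/n,n]:\ m(v)\ge1/n\ \text{ and }\ dm([v-x,v])\le nx\ \text{ for all }x>0\big\}.$$

A monotone function is differentiable almost everywhere. Therefore Lebesgue-almost every $v>\min\operatorname{supp}dm$ belongs to some $E_n$.

For $a\ge1$ and $v\in E_n$, we choose

$$Y_0=-a^2\big(2m(v)v-M(v)\big), \tag{3.1}$$

and we denote the corresponding $\rho$ and $K$ by $\rho_{a,v}$ and $K_{a,v}$. Since $Y_0<0$, Lemma 2.1(1) gives $\rho_{a,v}<\frac12$.

**Proposition 3.1** (Localization). *There is a constant $C$, depending only on $n$, such that for all $a\ge1$, $v\in E_n$ and $u\ge0$,*

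$$K_{a,v}(u)\le Ca\exp\Big(-\frac{a^2(u-v)^2}{C(1+u)}\Big). \tag{3.2}$$

The height $a$ and the width $1/a$ in this bound match up to a constant. The covering argument in Section 4 depends on this.

*Proof.* Constants depend only on $n$. Write $\kappa=m(v)$ and $A(u)=2\kappa v+M(u)-M(v)$, so that $Z_u=\sqrt2\,aB_u-a^2A(u)$. Set

$$\vartheta(u)=\frac{A(u)}{2u},\qquad I(u)=\frac{A(u)^2}{4u}.$$

By the convexity of $M$, we have $A(u)\ge\kappa(u+v)$, and hence

$$I(u)\ge\kappa^2v+\frac{\kappa^2(u-v)^2}{4u}. \tag{3.3}$$

*Step 1: lower bound on $\rho$.* We show that

$$\rho_{a,v}\ge C^{-1}e^{-a^2\kappa^2v}. \tag{3.4}$$

Let $S=\int_{[0,v]}V(r,Z_r)\,dm(r)$. We have $V_y\ge\frac12$ for $y\ge0$, and $V\ge y$. So Lemma 2.1(3) gives

$$\rho_{a,v}=\mathbb E\pi_v\ge\tfrac12\,\mathbb E\big[\mathbf 1_{\{Z_v\ge0\}}e^{\kappa Z_v-S}\big]=\tfrac12\,e^{-a^2\kappa^2v}\,\tilde{\mathbb E}\big[\mathbf 1_{\{Z_v\ge0\}}e^{-S}\big].$$

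Here $\tilde{\mathbb E}$ is the expectation tilted by $e^{\kappa Z_v}$. Under it, $\tilde B_r=B_r-\sqrt2\,a\kappa r$ is a Brownian motion on $[0,v]$.

For $r\le v$, we have $D_\kappa(r)=a^2\big(\kappa(v-r)+M(r)-M(v)\big)$, and thus

$$Z_r+D_\kappa(r)=\sqrt2\,a\tilde B_r-a^2\kappa(v-r).$$

In particular, $\{Z_v\ge0\}$ has tilted probability $\frac12$. By Lemma 2.1(2) and the inequality $x_+\le e^x$,

$$\tilde{\mathbb E}V(r,Z_r)\le\frac{\log2}{\kappa}+a\,e^{v}e^{-a\kappa(v-r)}.$$

The definition of $E_n$ gives $\int_{[0,v]}e^{-a\kappa(v-r)}dm(r)\le n/(a\kappa)$. Therefore $\tilde{\mathbb E}S\le\log2+n^2e^n$. Since $S\ge0$, Jensen's inequality conditionally on $\{Z_v\ge0\}$ yields

$$\tilde{\mathbb E}\big[\mathbf 1_{\{Z_v\ge0\}}e^{-S}\big]\ge\tfrac12e^{-2\tilde{\mathbb E}S}.$$

This proves (3.4).

*Step 2: late times.* Let $v'=v-1/(5n^2)$, and let $u\ge v'$. Then $u\ge\frac45v$ and $m(u)\ge\frac45\kappa$. If $u\le v$, then $A(u)\le2\kappa v$. If $u\ge v$, then $A(u)\le2m(u)u$. In both cases,

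$$0\le\vartheta(u)\le\tfrac{25}{16}\,m(u). \tag{3.5}$$

We apply Lemma 2.1(2) with parameter $m(u)$, for which $D_{m(u)}(u)=0$. This gives $e^{m(u)V(u,y)}\le1+e^{m(u)y}$. Since $V$ is nonnegative and convex in $y$, it also gives

$$V_y(u,y)\le V(u,y+1)\le Ce^{m(u)y}. \tag{3.6}$$

By Lemma 2.1(1), it follows that $V_{yy}(u,y)\le Ce^{-m(u)|y|}$.

The density of $Z_u$ at $y$ is at most $Ca^{-1}e^{-a^2I(u)-\vartheta(u)y}$. We use Lemma 2.1(3) and drop the nonnegative integral in the exponent, which gives

$$\mathbb EV_{yy}(u,Y_u)^2\le\frac Ca\,e^{-a^2I(u)}\int_{\mathbb R}e^{-2m(u)|y|}\big(1+e^{m(u)y}\big)e^{-\vartheta(u)y}\,dy.$$

The last integral is bounded, by (3.5). Together with (3.3) and (3.4), this proves (3.2) for $u\ge v'$.

*Step 3: early times.* Let $u\le v'$. Since $V_{yy}\le V_y$ and $\pi$ is a martingale,

$$\mathbb EV_{yy}(u,Y_u)^2\le\mathbb E\pi_{v'}^2.$$

We have $m(v')\le\kappa\le\vartheta(v')\le2m(v')$. Hence (3.6) and $V_y\le1$ give

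$$V_y(v',y)^2\big(1+e^{m(v')y}\big)\le Ce^{\vartheta(v')y}\qquad\text{for all }y\in\mathbb R.$$

By Lemma 2.1(3), we get $\mathbb E\pi_{v'}^2\le C\,\mathbb Ee^{\vartheta(v')Z_{v'}}=Ce^{-a^2I(v')}$. By (3.3) and (3.4), it follows that $K_{a,v}(u)\le Ca^2e^{-a^2/C}$. As $|u-v|\le n$, this implies (3.2) after enlarging $C$. ∎

## 4. Choice of the abundances

**Proposition 4.1** (Prescribed response). *Let $\gamma$ be an increasing homeomorphism of $\mathbb R_+$ that is $C^1$ on $(0,\infty)$, with $\inf_{(0,R]}\gamma'>0$ for every $R$. Let $q\in\mathcal Q$.*

*There is a finite or countable family of abundances $\lambda_s>0$ and two-point measures $\mu_s$, whose matched laws satisfy $\rho_s\le\frac12$, such that $\Gamma=\sum_s\lambda_s\Gamma_{\mu_s,q}$ is bounded and, with $\Delta(u)=\int_0^u(\Gamma-\gamma)$,*

$$\Gamma(u)=\gamma(u)\quad\text{and}\quad\Delta(u)=\max_{\mathbb R_+}\Delta\qquad\text{for every }u\in\operatorname{supp}dm. \tag{4.1}$$

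*If $q$ takes exactly $k+1\ge2$ values, then the family has $k$ members.*

*Proof.* Let $J=[u_-,u_+]$ be the convex hull of $\operatorname{supp}dm$. Set $T=u_++1$ and $\varepsilon_0=\gamma(T)-\gamma(u_+)$.

*Step 1: reduction.* It suffices to find a nonempty sum $h=\sum_sw_sK_{a_s,v_s}$, with $w_s>0$ and $\sum_sw_s<\infty$, that has two properties. The first is

$$h\le\gamma'\ \text{ on }(0,T]\setminus J,\qquad\int_{\mathbb R_+\setminus J}h\le\varepsilon_0. \tag{4.2}$$

The second is that $\Gamma(u)=\gamma(u_-)+\int_{u_-}^uh$ satisfies

$$\Gamma=\gamma\ \text{ on }\operatorname{supp}dm,\qquad \int_{u_-}^u(\Gamma-\gamma)\le0\ \text{ for }u\in J,\text{ with equality on }\operatorname{supp}dm. \tag{4.3}$$

Indeed, (4.2) then gives $\Gamma\ge\gamma$ on $[0,u_-]$ and $\Gamma\le\gamma$ on $[u_+,\infty)$. So (4.1) holds, and $\Gamma(0)\ge0$.

To realize $\Gamma$, let $\rho_s=\rho_{a_s,v_s}$ and

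$$\lambda_s=\frac{w_s}{a_s^2\rho_s(1-\rho_s)}.$$

Take $b_s=-a_s\rho_s$ for $s\ge2$, and choose $b_1$ such that $\lambda_1(b_1+a_1\rho_1)^2=\Gamma(0)$. Choose $\mu_s$ so that (3.1) holds. By (2.2), we have $\sum_s\lambda_s\Gamma_{\mu_s,q}=\Gamma$.

If $q$ is constant, a single term with a small weight satisfies (4.2) and (4.3). We now assume that $u_-<u_+$.

*Step 2: finitely many values.* Let $u_0<\dots<u_k$ be the values of $q$. For $1\le j\le k$, let $w_j^\circ=\gamma(u_j)-\gamma(u_{j-1})$, and define $v_j^\circ\in(u_{j-1},u_j)$ by

$$w_j^\circ(u_j-v_j^\circ)=\int_{u_{j-1}}^{u_j}\big(\gamma(u)-\gamma(u_{j-1})\big)\,du.$$

We take $h=\sum_{j=1}^kw_jK_{a,v_j}$ and use the coordinates $\mathbf y=(w_j,\,w_j(u_j-v_j))_{j\le k}$. Let $\mathbf y^\circ$ correspond to $(w_j^\circ,v_j^\circ)_{j\le k}$. On a small closed ball around $\mathbf y^\circ$, each $w_j$ is positive and each $v_j$ stays in a compact subinterval of $(u_{j-1},u_j)$. These subintervals lie in a common $E_n$.

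On this ball, consider the map

$$\Theta_a(\mathbf y)=\Big(\int_{u_{j-1}}^{u_j}h,\ \int_{u_{j-1}}^{u_j}(u_j-u)h(u)\,du\Big)_{j\le k}.$$

It is continuous, because $Y_0$ is continuous in $v_j$, and $\rho$ and $\operatorname{Var}\pi_u$ are continuous in $Y_0$. By (3.2), it converges uniformly to the identity as $a\to\infty$. For large $a$, Brouwer's theorem applied to $\mathbf y\mapsto\mathbf y^\circ+\mathbf y-\Theta_a(\mathbf y)$ gives $\mathbf y_a$ with $\Theta_a(\mathbf y_a)=\mathbf y^\circ$. Moreover $\mathbf y_a\to\mathbf y^\circ$. The equation $\Theta_a(\mathbf y_a)=\mathbf y^\circ$ says exactly that, for every $j$,

$$\Gamma(u_j)=\gamma(u_j),\qquad\int_{u_{j-1}}^{u_j}(\Gamma-\gamma)=0.$$

By (3.2), for large $a$, condition (4.2) holds, and $h<\gamma'$ on a neighborhood of each $u_j$ in $(0,T]$ that does not depend on $a$. In these neighborhoods, $\Gamma<\gamma$ to the right of $u_j$ and $\Gamma>\gamma$ to its left. Hence $\int_{u_{j-1}}^u(\Gamma-\gamma)$ is negative for $u$ near either end of $(u_{j-1},u_j)$.

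As $a\to\infty$, this integral converges uniformly to the same expression with $\Gamma$ replaced by $\gamma(u_{j-1})+w_j^\circ\mathbf 1_{[v_j^\circ,\infty)}$. The limit is strictly negative on $(u_{j-1},u_j)$. So (4.3) holds for large $a$.

*Step 3: a covering estimate.* We turn to general $q$. Let $E_n'=E_n\cap[u_-+1/n,\,u_+-1/n]$. We claim that there is $\delta_n>0$ with the following property. For every $\varepsilon>0$ and every continuous $g$ on $(0,T]$ with $\inf g>0$, some finite positive combination $h$ of the kernels satisfies

$$h\le\frac g2\ \text{ on }(0,T],\qquad\int_{\mathbb R_+\setminus J}h\le\varepsilon,\qquad\int_Jh\ge\delta_n\int_{E_n'}g-\varepsilon. \tag{4.4}$$

In each interval $[i/a,(i+1)/a)$ that meets $E_n'$, pick one point $v_i\in E_n'$, and set

$$h=\frac{\delta_n}{a}\sum_ig(v_i)K_{a,v_i}.$$

By (3.2), we have $a^{-1}\sum_iK_{a,v_i}\le C'$ on $[0,T]$, where $C'$ depends only on $n$ and $T$. The terms with $|u-v_i|\ge a^{-1/2}$ contribute $o(1)$ to $h(u)$ as $a\to\infty$, uniformly in $u\in(0,T]$. For the other terms, $g(v_i)\le g(u)+o(1)$, by the uniform continuity of $g$ on $[1/(2n),T]$. Thus $h\le\delta_nC'g+o(1)$. Taking $\delta_n=1/(4C')$ and $a$ large gives the first inequality in (4.4).

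The total mass of $h$ is $\delta_na^{-1}\sum_ig(v_i)$. It is bounded in $a$, and it is at least $\delta_n\int_{E_n'}g-o(1)$. By (3.2), the mass outside $J$ is $o(1)$. This proves the claim.

*Step 4: exhaustion.* Let $(n_j)_{j\ge1}$ take every positive integer value infinitely often, and let $g_0=\gamma'$. Inductively, let $h_j$ be given by (4.4) with $g=g_{j-1}$, $n=n_j$ and $\varepsilon=2^{-j}\varepsilon_0$, and set $g_j=g_{j-1}-h_j$. Each $g_j$ is continuous and has positive infimum, so the induction continues.

Let $h=\sum_jh_j$ and $g_\infty=\gamma'-h\ge0$. Then (4.2) holds, and $\sum_j\int_Jh_j\le\int_J\gamma'<\infty$. In particular, the weights in $h$ are summable. Along the indices $j$ with $n_j=n$,

$$\delta_n\int_{E_n'}g_\infty\le\int_Jh_j+2^{-j}\varepsilon_0\longrightarrow0.$$

The sets $E_n'$ cover almost all of $J$, so $h=\gamma'$ almost everywhere on $J$. Therefore $\Gamma=\gamma$ on $J$, which gives (4.3). ∎

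## 5. Selection of the critical point and proofs of the main results

### 5.1. Countable compositions and overlap moments

**Proposition 5.1** (Hopf formula and moments). *For every admissible $\xi$ and every composition meeting every layer, $\bar F_N$ converges to $\max\mathcal H$. If $p$ is a maximizer and the monomial $x^{\mathbf i}$ has a positive coefficient in $\xi$, then*

$$\mathbb E\big\langle R_N(\sigma,\sigma')^{\mathbf i}\big\rangle\longrightarrow\int_0^1P^{\mathbf i}.$$

*Proof.* By (2.5), we have $\Lambda_s\ge0$ and $\Lambda_s(0)=0$. Testing with large multiples of $\mathbf 1_{[r,1)}$ shows that $\Lambda_s(p_s)=\infty$ unless $p_s\le e_s$. We can thus restrict $\mathcal H$ to

$$\mathcal K=\{p:\ p_s\le e_s\text{ for all }s\}.$$

By Helly's theorem, $\mathcal K$ is compact for the product of the $L^1$ topologies. The map $p\mapsto P$ is continuous from $\mathcal K$ to $L^1$, and each $\Lambda_s$ is lower semicontinuous. Hence $\mathcal H$ is upper semicontinuous and attains its maximum.

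Removing the species $s>n$ changes the covariance of $H_N$ by at most $CN\sum_{s>n}e_s$. By Gaussian interpolation [8, Corollary 2.2], it changes $\bar F_N$ by at most $C\sum_{s>n}e_s$. Likewise, setting $p_s=0$ for $s>n$ lowers $\mathcal H(p)$ by at most $C\sum_{s>n}e_s$. The convergence of $\bar F_N$ follows by applying (H) to the first $n$ species and letting $n\to\infty$.

Now regard $\bar F_N$ and its limit $f$ as functions of $\beta>0$, where $\beta^2$ is the coefficient of $x^{\mathbf i}$. Let $\beta_0$ be its actual value. The self-overlap is deterministic and bounded, so $\bar F_N(\beta)-C\beta^2$ is concave for some $C$ independent of $N$. Gaussian integration by parts gives $\bar F_N'(\beta)=2t\beta\,\mathbb E\langle R_N^{\mathbf i}\rangle$. Using $p$ as a test point, we get

$$f(\beta)\ge f(\beta_0)+t(\beta^2-\beta_0^2)\int_0^1P^{\mathbf i}.$$

So the concave function $f(\beta)-C\beta^2$ is touched from below at $\beta_0$ by a smooth function, and it is differentiable there. It follows that $\bar F_N'(\beta_0)$ converges to $2t\beta_0\int_0^1P^{\mathbf i}$. ∎

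### 5.2. Decoupling the layers

Let $c$ be a regular curve carrying $\zeta$, and set $\omega_\ell(\tau)=t\,\partial_\ell\xi(c(\tau))$. By admissibility, $\omega_\ell$ is $C^1$ and unbounded, $\omega_\ell(0)=0$, and $\omega_\ell'>0$ on $(0,\infty)$. Hence $\gamma_\ell=c_\ell\circ\omega_\ell^{-1}$ satisfies the assumptions of Proposition 4.1. Define

$$\chi_\ell(x)=\int_0^x\gamma_\ell^{-1},\qquad\chi_\ell^*(u)=\int_0^u\gamma_\ell.$$

By Young's inequality, $\chi_\ell(x)+\chi_\ell^*(u)\ge xu$, with equality when $x=\gamma_\ell(u)$.

**Lemma 5.2** (Separable majorant). *For every $x\in\mathbb R_+^{\mathscr L}$, we have $t\xi(x)\le\sum_\ell\chi_\ell(x_\ell)$, with equality on the curve $c$.*

*Proof.* Write $x_\ell=c_\ell(\tau_\ell)$, and let $\tilde c_\ell(\tau)=c_\ell(\tau\wedge\tau_\ell)\le c_\ell(\tau)$. Each $\partial_\ell\xi$ is nondecreasing in every coordinate on $\mathbb R_+^{\mathscr L}$. Therefore

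$$t\xi(x)=\sum_\ell\int_0^{\tau_\ell}t\,\partial_\ell\xi(\tilde c(\tau))\,c_\ell'(\tau)\,d\tau\le\sum_\ell\int_0^{\tau_\ell}\omega_\ell\,c_\ell'=\sum_\ell\chi_\ell(x_\ell).$$

Equality holds when the $\tau_\ell$ coincide. ∎

### 5.3. Proofs

Let $P^\star\in\mathcal Q^{\mathscr L}$ be the path on the curve such that $P^\star(U)$ has law $\zeta$. Set $q^\star=t\nabla\xi(P^\star)$, so that $P_\ell^\star=\gamma_\ell(q_\ell^\star)$.

For each layer $\ell$, we apply Proposition 4.1 to $(\gamma_\ell,q_\ell^\star)$, and we denote the resulting functions by $\Gamma_\ell$ and $\Delta_\ell$. We normalize the measures $\mu_s$ and let $\nu_s$ be the matched laws. Since $\sum_se_s=\sum_\ell\Gamma_\ell(\infty)<\infty$, this defines a composition.

For $q\in\mathcal Q^{\mathscr L}$, set

$$\Psi(q)=\sum_s\lambda_s\varphi_{\nu_s}(q_{\ell_s})-\sum_\ell\int_0^1\chi_\ell^*(q_\ell).$$

The series converges by (2.5). Summing (2.3) over the species and using (4.1), we obtain, for every $q\ne q^\star$,

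$$\Psi(q)-\Psi(q^\star)<\sum_\ell\int_0^1\big(\Delta_\ell(q_\ell)-\Delta_\ell(q_\ell^\star)\big)\le0. \tag{5.1}$$

*Proof of Theorem 1.1.* Let $p^\star_s=\lambda_s\Gamma_{\mu_s,q^\star_{\ell_s}}\circ q^\star_{\ell_s}$. By (4.1), the layer sums of $p^\star$ are $P^\star$. By (2.4), the supremum defining $\Lambda_s(p_s^\star)$ is attained at $q^\star_{\ell_s}$. The equality cases of Lemma 5.2 and of Young's inequality then give

$$\mathcal H(p^\star)=\sum_s\lambda_s\varphi_{\nu_s}(q^\star_{\ell_s})-\langle P^\star,q^\star\rangle_{L^2}+t\int_0^1\xi(P^\star)=\Psi(q^\star).$$

Conversely, let $p$ be arbitrary, and set $q_\ell=\gamma_\ell^{-1}(P_\ell)$. We test $\Lambda_s(p_s)$ with $q_{\ell_s}$ and use Lemma 5.2 to get

$$\mathcal H(p)\le\sum_s\lambda_s\varphi_{\nu_s}(q_{\ell_s})-\langle P,q\rangle_{L^2}+\sum_\ell\int_0^1\chi_\ell(P_\ell)=\Psi(q).$$

By (5.1), $p^\star$ is a maximizer, and every maximizer has $q=q^\star$, that is, $P=P^\star$. Together with Proposition 5.1, this proves part (1).

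A compactly supported probability measure is determined by its moments of degree at least two. Indeed, these moments determine its product with $|x|^2$, and the total mass then determines the atom at the origin. So, for an interaction containing every monomial of degree at least two, Proposition 5.1 shows that the overlap converges in law to $P(U)$, for any maximizer $p$. This gives the last assertion of part (2).

The same argument applies to $\xi+\varepsilon\xi_\circ$, with some maximizer $p^\varepsilon\in\mathcal K$. The perturbation changes $\mathcal H$ by $O(\varepsilon)$ uniformly on $\mathcal K$. By compactness and upper semicontinuity, every limit point of $p^\varepsilon$ as $\varepsilon\to0$ maximizes $\mathcal H$. Hence $P^\varepsilon\to P^\star$ in $L^1$, which completes part (2).

If $\zeta$ is supported on $k+1$ points, then each $q_\ell^\star$ takes $k+1$ values. Part (3) thus follows from Proposition 4.1. ∎

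*Proof of Theorem 1.2.* Since $\psi_{\mu_s}\le\varphi_{\nu_s}$, the series defining $\mathscr P$ converges in $[-\infty,\infty)$. Let $P\in\mathcal Q^{\mathscr L}$ and $q=t\nabla\xi(P)$. By the convexity of $\xi$ and Lemma 5.2, for every $r$,

$$t\theta(P(r))=\sup_{x\in\mathbb R_+^{\mathscr L}}\{q(r)\cdot x-t\xi(x)\}\ge\sum_\ell\chi_\ell^*(q_\ell(r)),$$

with equality when $P=P^\star$. By Lemma 2.2, it follows that $\mathscr P(P)\le\Psi(q)$ and $\mathscr P(P^\star)=\Psi(q^\star)$. Strict convexity makes $\nabla\xi$ injective on $\mathbb R_+^{\mathscr L}$. So (5.1) shows that $P^\star$ is the unique maximizer. If $\mathscr S$ is finite, we conclude by (P).

Otherwise, let $\mathscr P_n$ be the functional of the first $n$ species. Since $\varphi_{\nu_s}\ge0$, we still have $\mathscr P_n(P)\le\Psi(q)\le\mathscr P(P^\star)$. Moreover $\mathscr P_n(P^\star)\to\mathscr P(P^\star)$. Hence $\sup\mathscr P_n\to\mathscr P(P^\star)$, and (P) again concludes the proof. ∎

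**Remark 5.3** (Finitely many species do not suffice). We adapt the argument of [2, Theorem 2]. Consider one layer and finitely many two-point measures $\mu_s$, and let $P$ maximize $\mathscr P$. Set $q=t\xi'(P)$ and $\gamma=(t\xi')^{-1}$, and define $m$, $\Gamma$ and $\Delta$ as in Proposition 4.1.

Replace $dm$ by $(1-\varepsilon)dm+\varepsilon\delta_u$, and apply (2.6) with the perturbed measure as base point. Letting $\varepsilon\to0$ gives $\Delta(u)\le\int\Delta\,dm$ for every $u\ge0$. Thus $\Delta$ is constant on $\operatorname{supp}dm$, and $\Gamma=\gamma$ on every open interval contained in this support. On such an interval, Itô's formula gives, almost everywhere,

$$\gamma''(u)=4\sum_s\lambda_s\,\mathbb E\big(\Phi^s_{xxx}\big)^2-8\,m(u)\sum_s\lambda_s\,\mathbb E\big(\Phi^s_{xx}\big)^3,$$

where $\Phi^s$ corresponds to $\mu_s$ and its derivatives are evaluated at $(u,X^s_u)$. Both sums are continuous in $u$, and the second is positive. So $m$ is continuous on the interval. A measure with an atom in the interior of its support therefore requires infinitely many species in Theorem 1.2.
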